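# Distribution of Information Processing Capacity over Delay and Degree in Smooth Invertible Systems

Claude

*Autonomous unpublished manuscript*

**Dambre et al. proved that $N$ linearly independent readouts of a system with fading memory have total capacity $N$. We determine which tasks receive this capacity as $N\to\infty$. The systems considered are smooth and invertible, have fading memory and fixed dimension $d$, and are driven by independent uniform inputs. They satisfy an accessibility condition, which almost every tanh echo state network meets. For readouts that resolve the state evenly at scale $N^{-1/d}$ there are two regimes. If the top Lyapunov exponent $\lambda$ is negative, the memory depth is asymptotically Gaussian around $(\log N)/(d|\lambda|)$, and the logarithm of the polynomial degree falls linearly with the delay, with slope $\lambda$. If $\lambda=0$, the depth is of order $(\log N)^2$ and the degree is $N^{\zeta/d}$, where $1/\zeta$ is asymptotically uniform on $(0,1)$. The same laws give sharp upper bounds on the capacity for shallow or low-degree tasks, valid for all readouts with uniformly integrable leverage.**

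A driven dynamical system can be used as a computer by fitting a linear combination of $N$ measured quantities, the readouts, to a function of the past inputs, the task. Extending Jaeger's memory capacity [1], Dambre, Verstraeten, Schrauwen and Massar [2] assigned to each task a capacity between 0 and 1. They proved that the capacities of orthogonal tasks sum to at most $N$ (their Theorem 4). For a complete family the sum equals $N$, given fading memory and linearly independent readouts (their Theorem 7). They noted that the capacities divided by $N$ form a probability distribution over tasks, and their simulations suggested a universal trade-off between memory and non-linearity.

Later work has extended the sum rule to time-variant systems [3] and accounted for the capacity lost to noise [4,5]. It has also treated memoryless systems and improved the estimation of capacities [6,7]. Individual capacities have closed forms for state-affine reservoirs [8]. The trade-off has been explained through the variational equation [9] and studied further in quantum reservoirs [10]. Closest to our method, Jüngling, Lymburn and Small [11] resolve capacity over delay numerically, by comparing replicas whose inputs partly agree. To our knowledge, no limit law for the distribution of capacity over delay and degree has been proved for non-linear systems.

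We prove such laws for a class of systems that includes the contracting echo state networks of [2]. The bound $N$ of Theorem 4 of [2] depends neither on the memory of the tasks nor on their degree. We replace it by bounds that depend on both and are asymptotically attained. All proofs are in the supplementary material.

## Results

**Dynamical systems.** The state space $\mathcal X$ is a compact convex subset of $\mathbb R^d$ or the torus $\mathbb R^d/(2\pi\mathbb Z)^d$. The state evolves by
$$x(t)=T(x(t-1),u(t)),$$
where the inputs are independent and uniform on $U=[-1,1]^K$. The map $T$ is $C^2$ on a neighbourhood of $\mathcal X\times U$ and sends this set into $\mathcal X$. Write $F_n(x)$ for the state reached from $x$ after $n$ inputs, and $DF_n$ for its derivative in $x$. We use three conditions.

- **(A1) Invertibility.** Each $T(\cdot,u)$ is injective on $\mathcal X$ and has invertible derivative.
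- **(A2) Accessibility.** There is $m$ such that, for every $x\in\mathcal X$ and unit vector $\theta$, the map from $U^m$ to $(F_m(x),DF_m(x)\theta)$ has rank $2d$ almost everywhere.
- **(A3) Contractibility.** Any two states can be brought arbitrarily close by a common input sequence.

Fading memory of the state, in the sense of [2], amounts to $\sup_{x,y}E|F_n(x)-F_n(y)|^2\to0$. It implies (A3).

**Proposition 1.** *Under (A1)–(A3) there is a unique stationary law $\mu$, and it has a density. There are $\lambda\in\mathbb R$ and $\sigma>0$ such that, for $x\sim\mu$, the variable $(\log\|DF_n(x)\|-n\lambda)/(\sigma\sqrt n)$ is asymptotically standard normal. The system has fading memory if and only if $\lambda\le0$.*

**Capacity as a distribution over tasks.** Assume fading memory, so that the stationary state $x(0)$ is a function of the past inputs. As allowed in [2], the readouts are observation functions $f_1,\dots,f_N\in L^2(\mu)$. We take them linearly independent and, without loss of generality, orthonormal. In the limit of infinite data, a task $y$ of unit norm has capacity
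$$C[y]=\sum_{i=1}^N\big(E[y\,f_i(x(0))]\big)^2 .$$

Let $y_\alpha$ be the orthonormal products of Legendre polynomials in the past inputs, the constant included. Let $\alpha_i$ be the total degree of $y_\alpha$ in $u(-i)$, for $i\ge0$. Define
$$D_k=\sum_{i\ge k}\alpha_i,\qquad H=\min\{k:D_k=0\}.$$
Thus $H$ is the memory depth of the task, $D_0$ is its degree, and $D_k$ is the degree carried by inputs at least $k$ steps old. Theorem 7 of [2] says that
$$P_N(\alpha)=C[y_\alpha]/N$$
is a probability distribution. We study $H$ and $D_k$ under $P_N$.

**Readouts.** Put $\Pi_N(x,y)=\sum_if_i(x)f_i(y)$. The *leverage* $\rho_N(x)=\Pi_N(x,x)/N$ is a probability density with respect to $\mu$.

**Definition 2.** A sequence of readout families, one for each $N$, is *spread* if the $\rho_N$ are uniformly integrable under $\mu$. It is *local* if
$$E\Big[\mathbf 1\{|x-y|\le\epsilon_NN^{-1/d}\}\sum_i(f_i(x)-f_i(y))^2\Big]=o(N)$$
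for every $\epsilon_N\to0$ and every sequence of couplings $(x,y)$ of $\mu$ with itself.

Spread readouts are those that do not concentrate on rare states. Readouts that are both spread and local always exist. Since $\mu$ has a density, a grid of side $\epsilon$ has at least $c\epsilon^{-d}$ cubes of mass at least $c\epsilon^d$, for some $c>0$ and all small $\epsilon$. Take the normalized indicators of $N$ such cubes, with $\epsilon\asymp N^{-1/d}$. Their leverage is bounded. They are local because the set within $o(\epsilon)$ of the grid faces has mass $o(1)$.

**Distribution of the capacity.** Let $\Phi$ be the standard normal distribution function. Let $\Psi(\tau,a)$ be the probability that standard Brownian motion started at 1 hits 0 by time $\tau$ without first reaching $a>1$. Solving the heat equation on $[0,a]$ gives
$$\Psi(\tau,a)=1-\frac1a-\sum_{j\ge1}\frac2{j\pi}\sin\frac{j\pi}a\;e^{-j^2\pi^2\tau/(2a^2)}.\tag{1}$$
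The limiting cases are $\Psi(\infty,a)=1-1/a$ and $\Psi(\tau,\infty)=2\Phi(-\tau^{-1/2})$.

**Theorem 3.** *Consider a system with fading memory that satisfies (A1) and (A2), and spread readouts. Put $\ell=(\log N)/d$ and let $N\to\infty$.*

*(i) Suppose $\lambda<0$. For every $s\in\mathbb R$,*
$$\limsup P_N\Big\{H\le\frac{\ell}{|\lambda|}+s\,\frac{\sigma\sqrt\ell}{|\lambda|^{3/2}}\Big\}\le\Phi(s).\tag{2}$$
*For every $\epsilon>0$,*
$$P_N\big\{\log(1+D_k)\ge(\ell-|\lambda|k)_+-\epsilon\ell\ \text{ for all }k\big\}\to1.\tag{3}$$

*(ii) Suppose $\lambda=0$. For $0<\tau\le\infty$ and $1<a\le\infty$,*
$$\limsup P_N\big\{H\le\tau\ell^2/\sigma^2,\ \log(1+D_0)\le a\ell\big\}\le\Psi(\tau,a).\tag{4}$$

*(iii) If the readouts are also local, the probabilities in (2) and (4) converge to the right-hand sides. For $\lambda<0$, moreover,*
$$\frac1\ell\,\sup_k\big|\log(1+D_k)-(\ell-|\lambda|k)_+\big|\to0\quad\text{in }P_N\text{-probability}.\tag{5}$$

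By Proposition 1, the two cases exhaust the systems in the theorem. Bessel's inequality carries the bounds over to any orthogonal family in the span of the basis functions concerned. This gives the following sharpening of Theorem 4 of [2].

**Corollary 4.** *Assume the hypotheses of Theorem 3 and fix $\epsilon>0$ and $a>1$.*

- *If $\lambda<0$, orthogonal tasks depending only on the last $(1-\epsilon)(\log N)/(d|\lambda|)$ inputs have total capacity $o(N)$. So do orthogonal polynomial tasks of degree at most $N^{(1-\epsilon)/d}$, whatever their memory.*
- *If $\lambda=0$, orthogonal polynomial tasks of degree at most $N^{a/d}$ have total capacity at most $(1-1/a)N+o(N)$.*

These bounds do not come from a shortage of tasks. There are already at least $N$ basis functions whose depth and degree are at most $\lceil\log_2N\rceil$.

**Memory versus non-linearity.** For $\lambda<0$ and readouts that are spread and local, all but $o(N)$ of the capacity belongs to tasks satisfying
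$$\log(1+D_k)+|\lambda|k=\frac{\log N}d+o(\log N),\qquad 0\le k\le H.$$
This is a precise trade-off within each task: on the logarithmic scale, one step of delay costs $|\lambda|$ in degree.

At the edge of stability, $\lambda=0$, depth and degree both increase. For the same readouts, $(\sigma^2H/\ell^2,\ \log(1+D_0)/\ell)$ converges in law to the lifetime and the maximum of Brownian motion started at 1 and killed at 0. The limiting degree law has no free parameter. For example, asymptotically half of the capacity lies above degree $N^{2/d}$.

**Connections with other areas.** The replica identity used in the proof is a Legendre form of the relation between noise sensitivity and Fourier spectrum [12], and is close to the replica tests of [11]. The fading memory criterion in Proposition 1 is a discrete-time counterpart of results on two-point motions of stochastic flows [13,14]. See [15] for circle maps. We also use Gordin's martingale approximation [16], Lamperti's method for chains with vanishing drift [17], and a rank argument from control theory [18].

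**Applications.** The first application is the network studied in [2].

**Proposition 5.** *Let $T(x,u)=\tanh(Wx+Vu)$ on $[-1,1]^d$, with scalar $u$. Suppose that $W$ is invertible, that $W$, $V$ and $W^{-1}V$ have no zero entry, and that the $|V_i|$ are distinct. Then (A1) and (A2) hold.*

These conditions hold almost surely for the random weights of [2]. Theorem 3 therefore applies whenever such a network has fading memory. If $\|W\|<1$, it has fading memory and $\lambda\le\log\|W\|<0$.

The critical case also occurs. For $0<q<1$, let $g_q$ be a circle diffeomorphism with derivative $(1-q^2)/|1-qe^{ix}|^2$.

**Proposition 6.** *On the two-dimensional torus, with $K=2$, let*
$$T(x,u)=\begin{pmatrix}2&1\\1&1\end{pmatrix}\begin{pmatrix}g_q(x_1)\\g_q(x_2)\end{pmatrix}+\pi u .$$
*Then (A1)–(A3) hold for every $q$, and $\lambda=0$ for some $q$.*

## Discussion

The sum rule of [2] gives the same value to all systems with fading memory. For the systems treated here, three numbers determine how that value is shared among delays and degrees: the dimension $d$, the exponent $\lambda$ and its fluctuation $\sigma$. Only $\lambda=0$ gives local readouts a typical memory depth longer than order $\log N$.

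The results are asymptotic in the number of readouts at fixed dimension. They make no claim about a network read only through its $d$ coordinates, or about readouts concentrated on rare states. Non-invertible maps, such as the logistic map, and infinite-dimensional systems are not covered.

## Supplementary material

Sections S1–S5 assume (A1)–(A3). The letters $c,C$ denote positive constants independent of $N$, and $E_N$ is expectation under $P_N$. By (A1) and compactness, the maps $T(\cdot,u)$ are uniformly bi-Lipschitz.

If (A2) holds for $m$, it holds for every larger integer, because further steps act on $(x,\theta)$ by local diffeomorphisms. Grouping $m$ inputs into one replaces $K,\lambda,\sigma^2,H,D_k$ by $mK,m\lambda,m\sigma^2,\lceil H/m\rceil,D_{mk}$. This leaves our statements unchanged, so we assume $m=1$.

### S1. The tangent chain

Let $S$ be the set of pairs $v=(x,\theta)$ with $x\in\mathcal X$ and $|\theta|=1$. For small $r\ge0$ put
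$$Z_{v,r}(u)=\Big(T(x,u),\ \int_0^1D_xT(x+sr\theta,u)\,\theta\,ds\Big).$$
For two states differing by $r\theta$, the second component is their new difference divided by $r$. We need two facts.

**(F1)** *The law of $Z_{v,0}$ has a density and is continuous in $v$ in total variation. As $r\to0$, the law of $Z_{v,r}$ converges to it in total variation, uniformly in $v$.*

Indeed, $Z_{v,r}$ is continuous in $(v,r)$ as an element of $C^1(U)$. By (A2), all of $U$ except an arbitrarily small measure is covered by finitely many disjoint boxes on which $Z_{v,0}$, completed by $K-2d$ input coordinates, is a diffeomorphism. This persists under $C^1$-small changes, and the densities given by change of variables converge in $L^1$. Compactness gives uniformity.

**(F2)** *For each $\epsilon>0$ there are $n_0,c$ such that any two states driven by common inputs come within $\epsilon$ of each other in at most $n_0$ steps, with probability at least $c$. This remains true if the two input sequences differ by a sufficiently small amount.*

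This follows from (A3), continuity and compactness.

Drive two copies by common inputs until they are close, then use (F1) to couple them exactly with probability at least $1/2$, and repeat on failure. The coupling time has a uniform exponential tail. Hence there is a unique stationary law $\mu$, it has a density $p$, and
$$\sup_x\|\operatorname{law}(F_n(x))-\mu\|_{TV}\to0.\tag{6}$$
Let $\lambda$ be the almost sure limit of $n^{-1}\log\|DF_n(x)\|$ for $x\sim\mu$.

The *tangent chain* moves from $v$ to $v'=(T(x,u),w/|w|)$, where $w=D_xT(x,u)\theta$. Its transition operator $Q$ is compact on $C(S)$ by (F1). For a compact Markov operator, the powers of some iterate converge geometrically in norm to a projection [19]. Grouping inputs once more, we assume $Q^n\to Q^\infty$ geometrically. Each measure $\phi\mapsto Q^\infty\phi(v)$ is stationary.

**Lemma 7.** *There are Hölder functions $\chi,\chi_2$ on $S$ and $\sigma>0$ with the following properties. The bounded variable*
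$$\Delta=\log|w|+\chi(v')-\chi(v)-\lambda$$
*has conditional mean zero. Its conditional variance $\Gamma(v)$ is bounded below by a positive constant, and $\Gamma-\sigma^2=\chi_2-Q\chi_2$. The central limit theorem of Proposition 1 holds.*

*Proof.* Let $\eta$ be an ergodic stationary law of the tangent chain. It has a density and its $x$-marginal is $\mu$. For any nonzero matrix $M$, the set $\{\theta:|M\theta|\le\epsilon\|M\|\}$ has spherical measure $O(\epsilon)$. Therefore, under $\eta$,
$$\log|DF_n(x)\theta|-\log\|DF_n(x)\|\quad\text{is tight.}\tag{7}$$
With $g(v)=E\log|w|$, the ergodic theorem now gives $\int g\,d\eta=\lambda$. This extends to all stationary laws, so $Q^\infty g=\lambda$.

Put $\chi=\sum_{n\ge0}Q^n(g-\lambda)$. The terms decay geometrically in the supremum norm, and their Lipschitz constants grow at most geometrically. Hence $\chi$ is Hölder. The relation $\chi-Q\chi=g-\lambda$ says that $\Delta$ is centred.

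The function $\Gamma$ is Hölder. It is positive because $Z_{v,0}$ has a density, so that $|w|$ is not a function of $v'$. The martingale central limit theorem and (7) show that $(\log\|DF_n\|-n\lambda)/\sqrt n$ is asymptotically normal with variance $\int\Gamma\,d\eta$. This number is therefore independent of $\eta$. Call it $\sigma^2$. Then $Q^\infty\Gamma=\sigma^2$, and $\chi_2=\sum_nQ^n(\Gamma-\sigma^2)$ is Hölder by the same argument. ∎

### S2. Replicas

From the inputs $u$ we build a second sequence $u'$ with the same law. Independently at each delay, the input is *kept*, *resampled*, or *perturbed at scale $\delta$*.

To perturb a coordinate of the input, view it as the height of a uniform point on the unit sphere in $\mathbb R^3$. Move that point twice by geodesic distance $\delta$, in independent uniform directions, and read off the new height. Then $|u_j'-u_j|\le2\delta$ and
$$u_j'-u_j=\delta\xi_j+O(\delta^2),\qquad\xi_j=\sqrt{1-u_j^2}\,(\cos\varphi_j+\cos\varphi_j'),\tag{8}$$
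with independent uniform angles.

By the addition theorem, this operation multiplies the Legendre polynomial $L_n$, normalized by $L_n(1)=1$, by $L_n(\cos\delta)^2$. The bound $|L_n'|\le n(n+1)/2$ and Bernstein's inequality [20, Theorem 7.3.3] give
$$1-n^2\delta^2\le L_n(\cos\delta)^2\le\min\{1,\ 2/(\pi n\sin\delta)\}.$$
Resampling removes every nonconstant Legendre polynomial. Thus $E[y_\alpha(u')\mid u]=\psi(\alpha)y_\alpha(u)$ with $0\le\psi\le1$.

Suppose the delays $i\ge h$ are resampled, with $h=\infty$ allowed, and the delays in $I\subset[0,h)$ are perturbed. With $D_I=\sum_{i\in I}\alpha_i$,
$$\mathbf 1\{H\le h\}(1-\delta^2D_I^2)\le\psi\le\mathbf 1\{H\le h\}\min\Big\{1,\frac{C|I|}{\delta D_I}\Big\}.\tag{9}$$
If $I$ is empty, $\psi=\mathbf 1\{H\le h\}$.

Under fading memory, let $x,x'$ be the stationary states driven by $u,u'$. Expanding each readout in the $y_\alpha$ gives the *replica identity*
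$$E_N\psi=\frac1N\,E\,\Pi_N(x(0),x'(0)).\tag{10}$$

### S3. Separation of two replicas

Run two states forward with every input perturbed at scale $\delta$. The value $\delta=0$ means common inputs, and then the initial states are taken distinct. Write their difference as $r\theta$, with $\theta$ arbitrary if $r=0$, and put $v=(x,\theta)$. Define
$$X=-\log\max(r,\delta)-\chi(v),\qquad A=\log(1/\delta),\qquad b=\min(X,A-X).$$
Since $cr-C\delta\le r_{\rm new}\le Cr+C\delta$, the increments $\Delta X$ are bounded by a constant $C_1$. Also $b\ge-C$.

When $b$ is large, the new difference divided by $r$ equals $w+O(r+\delta/r)$, and $r+\delta/r=O(e^{-b})$. Lemma 7 therefore gives $\gamma>0$ such that, conditionally on the past,
$$\begin{aligned}E\,\Delta X&=-\lambda+O(e^{-\gamma b}),\\E(\Delta X+\lambda)^2&=\Gamma(v)+O(e^{-\gamma b}),\\E\chi_2(v_{\rm new})&=Q\chi_2(v)+O(e^{-\gamma b}).\end{aligned}\tag{11}$$
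For bounded $b$ these estimates are trivial, so they hold everywhere.

We also need the fact that a perturbation separates the replicas:
$$\lim_{\epsilon\to0}\ \limsup_{\delta\to0}\ \sup\Pr(r_{\rm new}\le\epsilon\delta)=0,\tag{12}$$
where the supremum is over current pairs. To see this, condition on the pair and on $u$. The new difference is a fixed vector plus $\delta\,\partial_uT(x',u)\xi+O(\delta^2)$. By (A2) and compactness, the probability that $\max_j\sqrt{1-u_j^2}\,|\partial_{u_j}T(x',u)|\le\epsilon'$ tends to 0 with $\epsilon'$, uniformly in $x'$. The variables $\cos\varphi_j+\cos\varphi'_j$ are independent and have no atoms, and (12) follows.

**Lemma 8.** *Let $\lambda<0$ and let $\ell\to\infty$ be a parameter.*

*(a) If $\delta=0$, then $X_n\to\infty$ in probability, uniformly in the initial pair. For any initial law on distinct pairs, $(X_n-|\lambda|n)/(\sigma\sqrt n)$ is asymptotically standard normal.*

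*(b) If $\delta=0$, $X_0\ge c\ell$ and $n\le C\ell$, then $X_n-X_0=|\lambda|n+o(\ell)$ in probability.*

*(c) If $\delta=e^{-a\ell}$ with $a>0$, the initial states coincide, and $1\le n\le C\ell$, then $\log r_n=-a\ell+o(\ell)$ in probability.*

*Proof.* (a) Choose $B$ so that the drift is at least $|\lambda|/2$ when $X\ge B$. Start from $X_0\ge B'$, with $B'$ large. By Azuma's inequality, $X_n\ge B+|\lambda|n/4$ for all $n$ with probability at least $1/2$, and a finite failure time has an exponential tail. By (F2), the level $B'$ is reached from any pair in a time with a uniform exponential tail. Repeating after each failure, a successful attempt begins at a uniformly tight time.

This proves the first claim and shows that $\sum_ne^{-\gamma X_n}<\infty$ almost surely. By (11), $X_n-|\lambda|n$ is a martingale with bounded increments plus an almost surely bounded term. The identity $\Gamma-\sigma^2=\chi_2-Q\chi_2$ and the last line of (11) show that its conditional variances sum to $n\sigma^2+o(n)$. The martingale central limit theorem applies.

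(b) Apply Azuma's inequality and (11) up to the first time that $X<c\ell/2$.

(c) The process $Y=A-X$ starts at $O(1)$. Its drift is at most $-|\lambda|/2$ when $B\le Y\le A/2$, for large $B$. Hence, for small $\epsilon$, the expectation of $e^{\epsilon Y}$, stopped when $Y$ exceeds $A/2$, grows by at most a constant per step. So $\max_{n\le C\ell}Y_n=o(\ell)$ in probability, which bounds $r_n$ from above. The lower bound is (12). ∎

**Lemma 9.** *Let $\lambda=0$. Take either $\delta=0$ and $\beta\in\mathbb R$, or $\delta=e^{-a\ell}$ and $\beta\in(\pi/a)\mathbb Z$, with $a>0$ and $\beta$ fixed. As $\ell\to\infty$, uniformly in the initial pair and in $n\le C\ell^2$,*
$$E\cos(\beta X_n/\ell)=e^{-\sigma^2\beta^2n/(2\ell^2)}\cos(\beta X_0/\ell)+o(1).\tag{13}$$

*Proof.* Let $Y$ be $X$ or, when $\delta>0$, $A-X$. We first show that little time is spent near the boundaries: for every sufficiently large fixed $B$,
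$$E\,\#\{n\le C\ell^2:Y_n\le B\}=O(\ell).\tag{14}$$

*Step 1: escape.* From $Y\le B$, the process exceeds $B$ within a bounded time, with probability bounded below uniformly in large $\ell$. For $Y=X$ this is (F2).

For $Y=A-X$ we start with $r=O(\delta)$. By (12), one step gives $r\ge\epsilon\delta$ with probability at least $1/2$. Call the difference at that moment $z_0$. Over a bounded number of further steps, it evolves as
$$z_n=DF_nz_0+\delta\,\Xi_n+O(\delta^2).$$
Here $\Xi_n$ is linear in the variables $\xi$ of (8), and so is symmetric given the unperturbed inputs.

By Lemma 7, $\log|DF_nz_0|$ is, up to a bounded term, a martingale with bounded increments and variance bounded below. By optional stopping, it rises by any prescribed amount within a bounded time, with probability bounded below. At that time, symmetry gives $|z_n|\ge|DF_nz_0|-O(\delta^2)$ with conditional probability at least $1/2$. This proves the claim.

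*Step 2: occupation.* Let $f=0$ on $(-\infty,B]$ and $f'(y)=1-e^{-\gamma(y-B)}$ for $y>B$. For $Y\le B$, the drift of $f(Y)$ is nonnegative.

For $B<Y\le A/2$, (11) and the bound on the increments show that $\Delta Y\ge c$ with probability at least $c$, if $B$ is large. The convex remainder $f(Y+\Delta Y)-f(Y)-f'(Y)\Delta Y$ then has mean at least $ce^{-\gamma(Y-B)}$. The linear term has mean at least $-Ce^{-\gamma Y}$. These constants do not depend on $B$. So for large $B$ the drift is at least $c'e^{-\gamma(Y-B)}$.

Choose a smooth function $\phi$ that equals the identity near 0 and is constant beyond $\min(a,1)/4$, with $a=\infty$ if $\delta=0$. Then $\ell\,\phi(f(Y)/\ell)$ is $O(\ell)$, and its drift is everywhere at least
$$c\,\mathbf 1\{B<Y\le B+C_1\}-C/\ell .$$
Summing over time, the expected number of visits to $(B,B+C_1]$ in $O(\ell^2)$ steps is $O(\ell)$. By Step 1, each visit to $\{Y\le B\}$ is followed within a bounded time by a visit to this strip, with probability bounded below. This proves (14). Since $B$ is arbitrarily large,
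$$\sum_{n\le C\ell^2}Ee^{-\gamma b_n/2}=o(\ell^2).\tag{15}$$

*Step 3: the cosine.* Put $\kappa=\beta/\ell$ and $G=(1-\kappa^2\chi_2(v)/2)\cos\kappa X$. The choice of $\beta$ ensures $|\sin\kappa X|\le|\kappa b|$. Taylor's formula, (11) and $\Gamma+Q\chi_2-\chi_2=\sigma^2$ give
$$EG_{n+1}=(1-\sigma^2\kappa^2/2)\,EG_n+O\big(\ell^{-3}+\ell^{-2}Ee^{-\gamma b_n/2}\big).$$
By (15) the errors sum to $o(1)$. Since $G=\cos\kappa X+O(\ell^{-2})$, (13) follows. ∎

*End of the proof of Proposition 1.* Take $\delta=0$. For $\lambda<0$, fading memory is Lemma 8(a).

For $\lambda=0$, put $n=\ell^2$ in (13) and average over a centred Gaussian $\beta$ of variance $R^2$. This gives
$$Ee^{-R^2X_n^2/(2n)}\le C/R+o(1)$$
uniformly in the initial pair. As $R$ is arbitrary, $X_n\to\infty$ in probability, uniformly, which is fading memory.

For $\lambda>0$, the drift of $X$ is at most $-\lambda/2$ above some level. So $Ee^{\epsilon X_n}$ stays bounded for small $\epsilon$, and fading memory fails. ∎

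### S4. From separation to capacity

From now on assume fading memory, and put $\ell=(\log N)/d$, $J=\lceil\log\ell\rceil$ and $\omega=\ell^{1/4}$.

**Lemma 10.** *For each $N$, consider replicas whose last $J$ inputs are kept, and let $r=|x(-J)-x'(-J)|$. Suppose*
$$\Pr(\log r>-\omega)\to0,\qquad\Pr(|\log r+\ell|\le\omega)\to0,\qquad\Pr(\log r<-\ell)\to q.$$
*Then $\limsup E_N\psi\le q$ for spread readouts, and $E_N\psi\to q$ if they are also local.*

*Proof.* We estimate the right side of (10). We have
$$|\Pi_N(x,y)|\le\tfrac N2\big(\rho_N(x)+\rho_N(y)\big).\tag{16}$$
Both replicas have law $\mu$. By uniform integrability, any part of their joint law with small mass contributes only a small fraction of $N$, uniformly in $N$. It therefore suffices to treat the two events
$$\mathcal F=\{-\ell+\omega<\log r\le-\omega\},\qquad\mathcal G=\{\log r<-\ell-\omega\}.$$

On $\mathcal F$, the distance $r_*$ at time $-1$ lies in $[e^{-\ell+\omega/2},e^{-\omega/2}]$ for large $N$, because $J=o(\omega)$. Fix $\epsilon>0$. By (F1), the densities of the $Z_{v,0}$ form a compact subset of $L^1$. So, after removing mass $\epsilon+o(1)$, the conditional law of $(x(0),(x'(0)-x(0))/r_*)$ has density at most $C_\epsilon$. The corresponding law of $(x(0),x'(0))$ has Lebesgue density at most
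$$C_\epsilon r_*^{-d}\le C_\epsilon Ne^{-d\omega/2}.$$
Remove also the pairs at which $p(x(0))$ or $p(x'(0))$ is below a small constant, at a further cost of mass $\epsilon$. What remains has density $o(N)$ with respect to $\mu\otimes\mu$. Since $\iint\Pi_N^2\,d\mu\,d\mu=N$, the Cauchy–Schwarz inequality bounds its contribution by $(o(N)\cdot N)^{1/2}=o(N)$. Letting $\epsilon\to0$, the event $\mathcal F$ contributes $o(N)$.

The event $\mathcal G$ is determined at time $-J$. By (6), the law of $x(0)$ restricted to $\mathcal G$ is within $o(1)$ of $\Pr(\mathcal G)\mu$ in total variation. It is also dominated by $\mu$. Uniform integrability gives $E[\rho_N(x(0))\mathbf 1_{\mathcal G}]\to q$, and likewise for $x'(0)$. Now (16) proves the upper bound.

On $\mathcal G$ we have $|x(0)-x'(0)|\le e^{-\omega/2}N^{-1/d}$. For local readouts, the identity
$$2\Pi_N(x,y)=N\rho_N(x)+N\rho_N(y)-\sum_i(f_i(x)-f_i(y))^2\tag{17}$$
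then shows that $\mathcal G$ contributes $qN+o(N)$. ∎

The last $J$ inputs are treated separately. Perturb only those, at scale $\delta=e^{-a\ell}$ with $a>1$. Then $|x(0)-x'(0)|\le C^J\delta=o(N^{-1/d})$. For local readouts, (10) and (17) give $E_N\psi\to1$, so (9) yields
$$P_N\{D_0-D_J>\ell e^{a\ell}\}\to0\qquad(a>1).\tag{18}$$

### S5. Proof of Theorem 3

*Depth when $\lambda<0$.* Let $h$ be the integer part of the threshold in (2). Resample the delays $i\ge h$ and keep the others, so that $\psi=\mathbf 1\{H\le h\}$. The states at time $-h$ are independent, with law $\mu$. By Lemma 8(a), $-\log r$ at time $-J$ is asymptotically normal with mean $|\lambda|h$ and variance $\sigma^2h$. Since $J,\omega=o(\sqrt\ell)$, Lemma 10 applies with $q=\Phi(s)$. This proves (2), and convergence in (2) for local readouts.

*Degree when $\lambda<0$.* Fix $\kappa\ge0$ and $a>0$, and put
$$k=\max(J,\lfloor\kappa\ell\rfloor),\qquad h=k+\lceil2\ell/|\lambda|\rceil .$$
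Perturb the delays in $I=[k,h)$ at scale $e^{-a\ell}$ and keep all others. The replicas coincide at time $-h$. Lemma 8(c), followed by Lemma 8(b), gives
$$\log r=-(a+|\lambda|\kappa)\ell+o(\ell)$$
in probability at time $-J$.

If $a+|\lambda|\kappa<1$, Lemma 10 gives $E_N\psi\to0$. By (9) and $D_I\le D_k$, we get $P_N\{D_k\le e^{a\ell}/2\}\to0$.

If $a+|\lambda|\kappa>1$ and the readouts are local, then $E_N\psi\to1$. By (9), $P_N\{D_I>\ell^2e^{a\ell}\}\to0$. The depth result gives $P_N\{H\le h\}\to1$, and on that event $D_I=D_k$. For $\kappa=0$, use (18) to pass from $D_J$ to $D_0$.

These are the bounds in (3) and (5) at $k=\lfloor\kappa\ell\rfloor$, for each fixed $\kappa$. The sequence $D_k$ is nonincreasing. The function $(1-|\lambda|\kappa)_+$ is continuous and vanishes for $\kappa\ge1/|\lambda|$. A finite grid of values of $\kappa$ therefore gives uniformity in $k$.

*The case $\lambda=0$.* First take $\tau$ and $a$ finite, and put $h=\lfloor\tau\ell^2/\sigma^2\rfloor$. Resample the delays $i\ge h$, perturb those in $[J,h)$ at scale $e^{-a\ell}$, and keep the rest. At time $-h$, the variable $X$ is tight. By Lemma 9, at time $-J$,
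$$E\cos\frac{j\pi X}{a\ell}\to e^{-j^2\pi^2\tau/(2a^2)}\qquad(j\ge1).$$
Cosine moments determine a law on $[0,a]$. So $X/\ell$ converges to the law with density
$$\frac1a\Big(1+2\sum_{j\ge1}e^{-j^2\pi^2\tau/(2a^2)}\cos\frac{j\pi z}a\Big),\qquad0\le z\le a .$$
This law has no atoms, and by (1) its mass on $(1,a]$ is $\Psi(\tau,a)$. Lemma 10 therefore applies with $q=\Psi(\tau,a)$.

For $1<a'<a$, (9) shows that $\psi\to1$ uniformly on $\{H\le h,\ \log(1+D_0)\le a'\ell\}$. Letting $a\downarrow a'$ proves (4).

For local readouts, (9) shows that $\psi\to0$ uniformly outside $\{H\le h,\ D_J\le\ell^3e^{a\ell}\}$. The probability of this event therefore has lower limit at least $\Psi(\tau,a)$. Together with (18) and the continuity of $\Psi$ in $a$, this gives convergence in (4).

It remains to treat infinite parameters.

- For $a=\infty$ and finite $\tau$, omit the perturbation. Lemma 9 shows that $X/\ell$ converges to the absolute value of a centred normal variable of variance $\tau$. So $q=2\Phi(-\tau^{-1/2})$.
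- For $\tau=\infty$ and finite $a$, perturb all delays $i\ge J$. Apply Lemma 9 to the last $C\ell^2$ perturbed steps and let $C\to\infty$. All nonconstant cosine moments vanish in the limit, so $X/\ell$ becomes uniform on $[0,a]$ and $q=1-1/a$.

In both cases (4) follows as before, and it is trivial when both parameters are infinite. For local readouts, the matching lower bounds follow from the finite case by monotonicity. ∎

### S6. The examples

*Proof of Proposition 5.* Condition (A1) is clear. In the variable $z=Wx$, one step acts on a state and a tangent vector by the local diffeomorphism
$$\Theta_u(z,w)=\big(W\tanh(z+Vu),\ W\operatorname{diag}(\operatorname{sech}^2(z+Vu))\,w\big).$$
Fix an initial $(z,w)$ with $w\ne0$. Let $R_n$ be the maximal rank of the map from inputs in $\mathbb R^n$ to the pair reached after $n$ steps. By analyticity, this rank is attained almost everywhere. The sequence $R_n$ is nondecreasing. We show that $R_{n+2}=R_n$ with $n\ge1$ forces $R_n=2d$. It follows that (A2) holds with $m=4d+1$.

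The functions $u\mapsto\operatorname{sech}^2(z_j+V_ju)$ have distinct decay rates, so they are linearly independent. As $W$ has no zero entry, for almost every input word the pair $(z',w')$ reached after $n$ steps has all $w_i'\ne0$. Choose such a word of maximal rank, and let $L\subset\mathbb R^{2d}$ be the range of the derivative there.

Append two inputs $s,s'$. We have $\partial_{s'}\Theta_{s'}=D\Theta_{s'}(V,0)$. If the rank cannot increase, then $(D\Theta_s)^{-1}(V,0)\in L$ for every real $s$, the derivative being taken at $(z',w')$. The $i$-th state and tangent components of this vector are
$$(W^{-1}V)_i\,\big(\cosh^2(z_i'+V_is),\ w_i'\sinh(2z_i'+2V_is)\big).$$
The functions $1$ and $e^{\pm2V_is}$ are linearly independent. Extracting their coefficients shows that $L$ contains $(e_i,\pm2w_i'e_i)$ for every $i$. Hence $L=\mathbb R^{2d}$. ∎

*Proof of Proposition 6.* Write $M$ for the matrix and $g=g_q$. Condition (A1) is clear. The states $x(1),x(2),\dots$ can be chosen freely through the inputs, and under random inputs they are independent and uniform.

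For (A2), the tangent vector obeys $w(t+1)=M\operatorname{diag}(g'(x(t)))\,w(t)$. For almost every $x(1)$, both coordinates of $w(2)$ are nonzero. Then $w(3)$ has invertible derivative in $x(2)$ almost everywhere, and $x(3)$ is free. So (A2) holds with $m=3$.

For (A3), the difference of two states evolves by $z\mapsto M(g(x+z)-g(x))$, where $x$ is free after the first step. If $z_i\ne0$ on the circle, the lifted function $x_i\mapsto g(x_i+z_i)-g(x_i)$ is nonconstant, because $g'$ has a unique maximum. Its mean is $z_i$, so it takes all values in an interval around $z_i$. From any nonzero difference we can thus reach one with both coordinates nonzero, and then an open set of differences. This open set meets the stable line of $M$, which is dense in the torus. From there we can follow $z\mapsto Mz$ exactly, so that $z\to0$.

By the proof of Lemma 7, $\lambda$ is the mean of $\log|w|$ under any stationary law of the tangent chain. Weak limits of stationary laws are stationary, so $\lambda$ is continuous in $q\in(0,1)$.

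Vectors with positive entries grow in $\ell^1$ norm by a factor of at least $2(1-q)/(1+q)$ per step. Hence $\lambda>0$ for $q<1/3$. On the other hand, $\int\big|\log|1-qe^{ix}|\big|\,dx$ is bounded in $q$, so
$$\lambda\le\log\|M\|+E\log\max_ig'(x_i)\le C+\log(1-q^2).$$
The right side tends to $-\infty$ as $q\to1$. Therefore $\lambda=0$ for some $q$. ∎
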